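\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{parskip}
\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\s}{\subseteq}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\title{All models of a Boolean 2-CNF: Polylogarithmic delay after quasi-polynomial preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
{\bf Abstract. }{\sl The models of any Boolean 2-CNF with $w$ variables can be enumerated with worst-case delay polylogarithmic in $w$, using quasi-polynomial preprocessing time and space. The current model is updated in place. Once variables that are always equal or always opposite have been identified, each update changes at most three bits. The same holds for the ideals of a poset that are independent in a hypergraph of bounded rank. We also determine all finite Boolean constraint languages with constants that admit such an enumeration. The algorithm is deterministic. It uses a hyperclique listing theorem from a recent preprint as a black box.}
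\end{quote}

\section{Introduction}

Our terminology for Boolean functions follows [CH]. A {\it 2-CNF} $F(x_1,\ldots,x_w)$ is a conjunction of clauses with at most two literals, and its {\it models} are the bitstrings that satisfy it. For example,
$$F_0=(\ol{x}_3\vee x_1)\wedge(\ol{x}_3\vee x_2)\wedge(\ol{x}_4\vee x_2)\wedge(\ol{x}_1\vee\ol{x}_4)$$
has the six models $0000,\ 1100,\ 1110,\ 1000,\ 0101,\ 0100$.

How much time per model does it take to produce them all? In 1994 Feder [F] achieved a delay proportional to the largest number of clauses in which a variable occurs. In general this is $O(w)$, and we know of no published bound for arbitrary 2-CNFs that is better by a power of $w$. Wild [W] reduces the task to finding the ideals of a poset that are independent in a graph. He packs the models into $R$ disjoint rows with don't-care symbols, in total time $O(Rw^3)$. This wins when the rows are large, but there are formulas with exponentially many models that admit no such packing.\footnote{Take $\sqrt{w}$ groups of $\sqrt{w}$ variables and allow at most one 1 in each group. A constant fraction of the $(\sqrt{w}+1)^{\sqrt{w}}$ models is maximal, and no row contains two maximal models.}

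\vspace{3mm}
A delay below $w$ requires that models are not written out from scratch. As usual, the algorithm will keep the current model in an array, flip some bits, and {\it announce} that the next model is ready. Call two non-constant variables {\it tied} if they are equal in all models, or opposite in all models. Tied variables can only change together, so the array has one bit for each class of tied variables. The value of any variable can be looked up from it directly. We call this {\it enumeration in place}. The {\it delay} is the longest time from one announcement to the next, or from the last one to the end.

Our main result (Theorem 3) is that every 2-CNF can be enumerated in place with
$$\hbox{delay }\ (\log w)^{O(1)},\qquad\hbox{preprocessing time and space }\ 2^{(\log w)^{O(1)}}.$$
Thus the delay drops exponentially, and $N$ models cost $N(\log w)^{O(1)}$ in total as soon as $N$ exceeds a fixed quasi-polynomial in $w$. This is one end of a trade-off. At the other end the preprocessing takes time $w^{(1/\varepsilon)^{O(1)}}$ and the delay is $O(w^{\varepsilon})$, for any fixed $0<\varepsilon<1$.

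The method reaches beyond 2-CNFs. For each fixed $h$ it enumerates, within bounds of the same form, the ideals of a poset that contain none of some given sets of size at most $h$ (Theorem 2). Special cases are all cliques of a graph, all independent sets of a hypergraph of bounded rank, and all vertex sets of a graph that avoid a fixed finite list of induced subgraphs. For finite Boolean constraint languages with constants this is the whole story. Every such language that we do not cover has formulas in which some two consecutive models differ in $\Omega(w^{1/3})$ bits of the array, whatever the order (Theorem 4).

\vspace{3mm}
Our upper bounds rest on one deep external result, taken from the preprint [RM] and stated as Theorem A in 3.1. It lists hypercliques in polylogarithmic time each, provided they fill a fairly dense part of a Cartesian product. The set of all models may be far too sparse for this. Our main step is a density argument that finds the required products. Consider a family of large independent sets in which every element of every member can be exchanged in many ways. We show that, after freezing a suitable set of positions, a substantial part of the family lies in products that are dense enough. Members with few exchanges are cheap for an elementary reason.

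Section 2 translates independent ideals into independent sets of a hypergraph. Section 3, the core of the article, lists these in nearly linear total time. Section 4 turns total time into worst-case delay, and Section 5 returns to Boolean formulas. Section 6 reviews related work and says what remains open.

We put $[m]:=\{1,\ldots,m\}$, and logarithms are binary. The integer $h\ge2$ is fixed, and all constants may depend on it. We use a RAM whose word length is logarithmic in the space bound. In Theorems 2 to 4 this length is polylogarithmic in $w$, so counting bit operations would only change the exponent of $\log w$.

\section{From independent ideals to faces of a hypergraph}

A {\it hypergraph} $H$ is a family of nonempty vertex sets, its {\it edges}. Throughout, edges have at most $h$ elements. A {\it face} of $H$ is a vertex set that contains no edge. Subsets of faces are faces. Hence if there are at most $t$ faces, then each has at most $\log t$ elements.

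\vspace{3mm}
{\bf 2.1} An {\it instance} $S=(W,\le,H)$ consists of a poset and a hypergraph on the same set $W$. An {\it independent ideal} is a down-closed subset of $W$ that is a face of $H$. Let $N(S)$ be their number. We write $A\dn$ and $A\up$ for the ideal and the filter generated by $A$.

For example, $F_0$ yields the instance with $W=[4]$, the relations $1<3$, $2<3$, $2<4$, and the single edge $\{1,4\}$. Its independent ideals are the supports of the models of $F_0$. They form the first line of Table 1.

\begin{center}
\begin{tabular}{l|c|c|c|c|c|c}
independent ideal & $\es$ & 1 & 2 & 12 & 123 & 24\\ \hline
its maximal elements & $\es$ & 1 & 2 & 12 & 3 & 4\\ \hline
its parent & & $\es$ & $\es$ & 1 & 12 & 2
\end{tabular}

\vspace{2mm}
{\sl Table 1: The independent ideals belonging to $F_0$}
\end{center}

{\bf 2.2} Arrange the independent ideals of $S$ in a tree with root $\es$, such that each child arises from its parent by adding one element. A depth-first walk from the root back to the root is a sequence of $2(N(S)-1)$ {\it flips}, each being an insertion $+p$ or a deletion $-p$. Any such sequence is a {\it tour} of $S$. The tree of Table 1 gives
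$$+1,\ +2,\ +3,\ -3,\ -2,\ -1,\ +2,\ +4,\ -4,\ -2.$$

A classical rule (see [Se], [U]) turns a tour into an enumeration. Announce $\es$ at the start. Announce every other ideal of even size when it is entered from its parent, and every ideal of odd size just before the walk returns to its parent. Each ideal is announced once. Every second flip leads from odd to even size, and each of these flips is directly followed or directly preceded by its own announcement. Hence {\it at most three flips separate two consecutive announcements}. In our example the rule produces the order displayed in the introduction.

\vspace{3mm}
{\bf 2.3} An ideal is determined by the antichain $A$ of its maximal elements. If $A\dn$ contains an edge of $H$, then so does $B\dn$ for some $B\s A$ with $|B|\le h$. So let $H^*$ be the hypergraph on $W$ whose edges are the pairs of comparable elements, together with all sets $B$ such that $|B|\le h$ and $B\dn$ contains an edge of $H$. Then $A\mapsto A\dn$ is a bijection from the faces of $H^*$ onto the independent ideals.

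\vspace{3mm}
{\bf 2.4} To obtain a tour we must find parents without writing out the ideals, which may be large. Number the elements of $W$ in any way. Let $A\neq\es$ be a face of $H^*$, and let $p$ be its {\it last} element in this numbering. As the parent of $A\dn$ we take $A\dn\setminus\{p\}$. Its set of maximal elements is
$$(1)\qquad (A\setminus\{p\})\cup L(A),\quad\hbox{where}\quad L(A):=\{q:\ q\hbox{ is a lower cover of }p,\ \ q\notin (A\setminus\{p\})\dn\}.$$
For instance $L(\{3\})=\{1,2\}$ in Table 1.

The sets $L(A)$ can be encoded as faces too. Extend $H^*$ to a hypergraph $H^+$ by adding a new vertex $[p,q]$ whenever $q$ is a lower cover of $p$, and by adding the following edges:
\begin{itemize}
\item all pairs of new vertices;
\item $\{x,[p,q]\}$ for each $x\in W$ that satisfies $x\ge q$ or does not precede $p$ in the numbering;
\item $(B\setminus\{p\})\cup\{[p,q]\}$ for each edge $B$ of $H^*$ that contains $p$.
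\end{itemize}

{\bf Lemma 1:} {\it Let $|W|\le w$ and $N=N(S)$. Then $H^+$ has at most $w^2$ vertices and at most $N(1+\log N)$ faces, and it can be built in time $O(w^{2h+2})$. From the list of its faces one obtains $N$ and a tour of $S$ in time $N(\log Nw)^{O(1)}$.}

{\it Proof.} The number of vertices and the construction time are clear. The faces without a new vertex are those of $H^*$. By the choice of the added edges, the other faces are exactly the sets $(A\setminus\{p\})\cup\{[p,q]\}$, where $A$ is a face of $H^*$ with last element $p$, and $q\in L(A)$. By (1) each $L(A)$ is a face of $H^*$, so $|L(A)|\le\log N$. This gives the bound on the number of faces. Sorting the list yields all $L(A)$, then (1) yields all parents, and a depth-first walk yields the tour. $\square$

\section{Listing all faces in nearly linear time}

In this section $H$ is a hypergraph on a set $V\s[n]$, where $n=2^\nu$ and $\nu\ge1$. Its edges are stored in a table. We are given a number $t\ge n$, and until 3.6 we assume that $H$ has at most $t$ faces. The notation $\Ot$ hides factors polynomial in $\log t$. Testing whether a set of size $O(\log t)$ is a face costs $\Ot(1)$.

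\vspace{3mm}
{\bf 3.1} Put $k:=h+1$. Consider disjoint sets $V_1,\ldots,V_k$, and suppose that some $h$-tuples with entries from $h$ different sets have been declared {\it compatible}. A {\it hyperclique} is a member of $V_1\times\cdots\times V_k$ all of whose $h$-element subtuples are compatible. For $h=2$ this is a triangle in a tripartite graph. The following is the case $k=h+1$ of the first bound in [RM, Theorem 1.6].

{\bf Theorem A:} {\it There is a constant $\gamma>0$, depending only on $h$, with the following property. If $|V_1|,\ldots,|V_k|\le M$, where $M\ge2$, and there are $s$ hypercliques, then they can be listed deterministically in time $(M^{(1-\gamma)k}+s)(\log M)^{O(1)}$, up to a constant factor.}

Decreasing $\gamma$ keeps this true, so we assume that $1/\gamma$ is an integer and $\gamma\le1/k$. We also fix an integer $d$ with $1\le d\le\nu$, which governs the trade-off. The main case is $d=1$. Put
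$$(2)\qquad \eta:=\frac{\gamma}{2},\qquad \theta:=d+\frac{4}{\eta},\qquad m_0:=\left\lceil\frac{10k}{\eta}\left(\frac{\nu}{d}\right)^{1+1/\eta}\right\rceil.$$

{\bf 3.2} An {\it $m$-face} is a face with $m$ elements. The faces with at most $m_0$ elements will be found by brute force. So let $m\ge m_0$, and suppose that the list of all $m$-faces is known and nonempty. In particular $m\le\log t$. We want the $(m+1)$-faces.

Each $m$-face is either {\it open} or {\it closed}, and at first all are open. We close them gradually, while maintaining this property:

\begin{itemize}
\item[(P)] Every $(m+1)$-face that contains a closed $m$-face has been recorded.
\end{itemize}

When no open face is left, we are done. There are two rules for closing faces. The first is elementary.

\begin{itemize}
\item[(R1)] Suppose that an $(m-1)$-set $\rho$ lies in exactly $r$ open faces $\rho\cup\{u_1\},\ldots,\rho\cup\{u_r\}$, where $1\le r\le m2^\theta$. Test all sets $\rho\cup\{u_i,u_j\}$ with $i\neq j$, record those that are faces, and close the $r$ open faces.
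\end{itemize}

To check (P), let $\rho\cup\{u_i,v\}$ be an $(m+1)$-face. Then $\rho\cup\{v\}$ is an $m$-face. If it was closed, then $\rho\cup\{u_i,v\}$ was recorded earlier. Otherwise $v$ is some $u_j$, and the face is recorded now. Rule (R1) costs $\Ot(2^d)$ for each face that it closes. Suitable sets $\rho$ are found within the same bound, by keeping for each $(m-1)$-face the list of its open supersets in a search tree.

\vspace{3mm}
{\bf 3.3} In 3.3 to 3.5 we assume that the family $\F$ of open faces is nonempty and that (R1) does not apply. Write each $\sigma\in\F$ as an increasing tuple $(\sigma_1,\ldots,\sigma_m)$. For a set $U\s[m]$ of positions, let $f(\sigma,U)$ be the number of members of $\F$ that agree with $\sigma$ outside $U$. Put
$$\ell(\sigma,U):=\lceil\log f(\sigma,U)\rceil,\qquad g(U):=\frac{1}{|\F|}\sum_{\sigma\in\F}\ell(\sigma,U).$$
For a given $U$ these numbers are found by sorting, in time $\Ot(t)$. Call a nonempty set $U$ {\it flat} if
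$$(3)\qquad \sum_{i\in U}\big(g(U)-g(U\setminus\{i\})\big)\ \le\ (1+\eta)\,g(U).$$
To see the meaning of (3), ignore the rounding. If $\F$ is a Cartesian product, then the left side equals $g(U)$. So flatness says that $\F$ resembles a product once the positions outside $U$ are frozen.

{\bf Lemma 2:} {\it Every $U\s[m]$ satisfies $\theta|U|\le g(U)\le\nu|U|$. A flat set $U$ with $\theta|U|\ge10k\nu/\eta$ can be found in time $\Ot(t)$.}

{\it Proof.} The upper bound holds since $f(\sigma,U)\le n^{|U|}$. For the lower bound let $X$ be a uniformly random member of $\F$, and write ${\rm Ent}$ for Shannon entropy. As (R1) does not apply, each $(m-1)$-subset of an open face lies in more than $m2^\theta$ open faces. So there are fewer than $|\F|/2^\theta$ such subsets. Deleting any position $i$ from $X$ leaves one of them, and therefore
$${\rm Ent}(X_i\mid X_{[m]\setminus\{i\}})=\log|\F|-{\rm Ent}(X_{[m]\setminus\{i\}})\ \ge\ \theta.$$
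The average of $\log f(\sigma,U)$ equals ${\rm Ent}(X_U\mid X_{[m]\setminus U})$. By the chain rule, and since conditioning does not increase entropy, this is at least $\theta|U|$.

Now start with $U=[m]$. If $U$ has $j$ elements and is not flat, then some $i\in U$ satisfies
$$g(U\setminus\{i\})\ <\ \Big(1-\frac{1+\eta}{j}\Big)g(U)\ \le\ \Big(\frac{j-1}{j}\Big)^{1+\eta}g(U),$$
the second step being Bernoulli's inequality. Remove this $i$ and repeat. Singletons are flat because $g(\es)=0$. So we reach a flat set $U$ after $O(m^2)$ evaluations of $g$. The ratio $g(U)/|U|^{1+\eta}$ never increased on the way, whence
$$\frac{\theta}{|U|^{\eta}}\ \le\ \frac{g(U)}{|U|^{1+\eta}}\ \le\ \frac{g([m])}{m^{1+\eta}}\ \le\ \frac{\nu}{m^{\eta}}.$$
Using $\theta\ge d$ and (2), we get $|U|\ge m_0(d/\nu)^{1/\eta}\ge10k\nu/(\eta d)\ge10k\nu/(\eta\theta)$. $\square$

\vspace{3mm}
{\bf 3.4} Fix the set $U$ of Lemma 2. Split $\F$ into {\it fibres} $\F_\tau$ according to the restriction $\tau$ of a face to the positions outside $U$. Put $\ell_\tau:=\lceil\log|\F_\tau|\rceil$, so that $\ell(\sigma,U)=\ell_\tau$ for $\sigma\in\F_\tau$. For such $\sigma$ and $i\in U$, give the entry $\sigma_i$ the {\it weight}
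$$a_{\tau,i}(\sigma_i):=2+\min\{\nu,\ \ell_\tau-\ell(\sigma,U\setminus\{i\})\}.$$
This is well defined, since $f(\sigma,U\setminus\{i\})$ is the number of members of $\F_\tau$ with entry $\sigma_i$ at position $i$. All weights lie between $2$ and $\nu+2$.

Fix $\tau$ and $i$. Let $v$ range over the vertices that occur in $\F_\tau$ at position $i$, and say that $v$ occurs there $f_v$ times. Then
$$(4)\qquad \sum_v 2^{-a_{\tau,i}(v)}\ \le\ \frac14\sum_v\Big(\frac1n+\frac{2f_v}{|\F_\tau|}\Big)\ \le\ 1.$$
Let $a(\sigma)$ be the total weight of the entries of $\sigma$ at the positions in $U$. Call $\sigma\in\F_\tau$ {\it good} if
$$(5)\qquad a(\sigma)+k(2\nu+2)\ \le\ (1+\gamma)\,\ell_\tau.$$

{\bf Lemma 3:} {\it At least $|\F|/(2\lceil\log t\rceil)$ open faces are good.}

{\it Proof.} Let $\varphi(\sigma)$ be the right side of (5) minus its left side. Averaged over $\sigma\in\F$, the number $\ell_\tau$ gives $g(U)$. By (3) the average of $a(\sigma)$ is at most $2|U|+(1+\eta)g(U)$. Recall that $\gamma=2\eta$ and $\eta\theta\ge4$. By Lemma 2 the average of $\varphi$ is therefore at least
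$$\eta\,g(U)-2|U|-4k\nu\ \ge\ \frac{\eta\theta|U|}{2}-4k\nu\ \ge\ k\nu\ \ge\ 1.$$
On the other hand $\varphi\le2\lceil\log t\rceil$ for all faces, and $\varphi<0$ for those that are not good. $\square$

\vspace{3mm}
{\bf 3.5} We now cover the good faces by products. A {\it cut} is a division of $U$, in its natural order, into $k$ consecutive and possibly empty pieces $U_1,\ldots,U_k$. There are at most $(m+1)^{k-1}=\Ot(1)$ cuts. For a fibre $\F_\tau$ put
$$M_\tau:=2^{(1+\gamma)\ell_\tau/k}.$$
Given a cut and a fibre, let $Y_j$ be the set of those restrictions $\sigma|_{U_j}$, with $\sigma\in\F_\tau$, whose total weight is at most $\log M_\tau-\nu$. Multiplying the inequalities (4) for $i\in U_j$ shows that $|Y_j|\le M_\tau/n$. Hence each of the sets
$$V_1:=Y_1,\quad\ldots,\quad V_{k-1}:=Y_{k-1},\quad V_k:=Y_k\times V,$$
which we regard as disjoint, has at most $M_\tau$ elements. If one of them is empty, we skip this pair of cut and fibre. Otherwise $M_\tau\ge n\ge2$.

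Choose one element from each of some of the $V_j$. Together with $\tau$ these elements fill certain positions of an $m$-tuple. If $V_k$ is involved, they also supply an {\it extra vertex} $v$. Call the choice {\it compatible} if
\begin{itemize}
\item[(i)] the entries at the filled positions are strictly increasing,
\item[(ii)] the extra vertex, if present, differs from these entries, and
\item[(iii)] these entries and the extra vertex together form a face of $H$.
\end{itemize}
Applied to choices from $h$ of the sets, this defines an input for Theorem A. Any violation of (i), (ii) or (iii) involves at most $h$ vertices, and so it already shows in a choice from $h$ of the $k$ sets. Thus the hypercliques are exactly the compatible members of $V_1\times\cdots\times V_k$. Each of them describes a pair $(\sigma',v)$ such that $\sigma'$ is an increasing $m$-tuple and $\sigma'\cup\{v\}$ is an $(m+1)$-face. Here is the second rule.

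\begin{itemize}
\item[(R2)] If open faces remain and (R1) does not apply, find $U$ by Lemma 2. For every cut and every fibre, list the hypercliques by Theorem A and record the faces $\sigma'\cup\{v\}$. Then close all good faces.
\end{itemize}

{\bf Lemma 4:} {\it Rule {\rm (R2)} maintains {\rm (P)} and takes time $\Ot(t)$.}

{\it Proof.} Let $\sigma\in\F_\tau$ be good. Form $U_1,\ldots,U_{k-1}$ from left to right, ending each piece as soon as its weight reaches $a(\sigma)/k$ or $U$ is used up. Let $U_k$ be the rest. By (5), every piece has weight at most
$$\frac{a(\sigma)}{k}+\nu+2\ \le\ \log M_\tau-\nu.$$
So for this cut $\sigma|_{U_j}\in Y_j$ for all $j$. Every $(m+1)$-face $\sigma\cup\{v\}$ therefore comes from a hyperclique and is recorded. This proves (P).

For the running time fix a cut. The sets $Y_j$ of all fibres are found in time $\Ot(t)$. Setting up the input for one fibre requires at most $kM_\tau^{k-1}\le kM_\tau^{(1-\gamma)k}$ compatibility tests, each of cost $\Ot(1)$. Moreover $\log M_\tau=O(\log t)$, and
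$$\sum_\tau M_\tau^{(1-\gamma)k}\ =\ \sum_\tau 2^{(1-\gamma^2)\ell_\tau}\ \le\ \sum_\tau 2|\F_\tau|\ \le\ 2t.$$
It remains to count the hypercliques. The pair $(\sigma',v)$ determines both the fibre and the hyperclique, and an $(m+1)$-face arises from at most $m+1$ pairs. So all fibres together have at most $(m+1)t$ hypercliques. By Theorem A one cut costs $\Ot(t)$, and there are $\Ot(1)$ cuts. $\square$

\vspace{3mm}
{\bf 3.6} We now drop the assumption on the number of faces.

{\bf Theorem 1:} {\it Let $H$ be a hypergraph with at most $n=2^\nu$ vertices and edges of size at most $h$. Let $1\le d\le\nu$ and $t\ge n^{m_0}$, with $m_0$ as in {\rm (2)}. Using Theorem A, one can deterministically, in time $\Ot(2^dt)$, either list all faces of $H$ or conclude that there are more than $t$.}

{\it Proof.} Suppose first that there are at most $t$ faces. There are at most $2n^{m_0}\le2t$ vertex sets of size at most $m_0$, and we test them all. For $m=m_0,m_0+1,\ldots$ we then pass from the $m$-faces to the $(m+1)$-faces. To do so we apply (R1) whenever possible and (R2) otherwise, until all $m$-faces are closed. Duplicates are removed by sorting.

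For one value of $m$, all applications of (R1) cost $\Ot(2^dt)$. By Lemma 3, rule (R2) is applied $O(\log^2t)$ times, and by Lemma 4 each application costs $\Ot(t)$. At most $\log t$ values of $m$ occur. This gives the time bound.

For arbitrary $H$ we run the same procedure. If it exceeds this time bound or finds more than $t$ distinct faces, we stop and conclude that there are more than $t$. $\square$

\section{From total time to worst-case delay}

Theorem 1 stores all faces before anything can be announced, and their number may be exponential. We therefore apply it only to parts of the instance that have moderately many independent ideals.

\vspace{3mm}
{\bf 4.1} Let $|W|\le w$, where $w\ge2$, and let $1\le d\le\log w$. Let $n=2^\nu$ be the least power of two with $n\ge w^2$. Put
$$t_0:=n^{m_0},\qquad t_1:=nt_0.$$
By (2), $\log t_1$ is polylogarithmic in $w$. Let $t$ be a power of two with $t_0\le t\le t_1$. Apply Theorem 1 to $H^+$ with the bound $t(1+\log t)$, and then apply Lemma 1. This gives a procedure ${\tt Batch}(S,t)$ which returns a tour of $S$ if $N(S)\le t$, and reports failure otherwise. It takes time $O(\Delta t)$, where
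$$\Delta:=2^d\lceil\log w\rceil^{c}$$
for a suitable constant $c$. The construction of $H^+$ is covered since $w^{2h+2}\le t_0$.

\vspace{3mm}
{\bf 4.2} If $\{q\}$ is an edge, then no independent ideal meets $q\up$. We may then delete $q\up$ and all edges that meet it. Call this {\it cleaning}.

Let $S$ be a cleaned instance with $W\neq\es$, and let $p$ be a minimal element. Let $S_0$ arise by deleting $p\up$ and all edges that meet it. Let $S_1$ arise by deleting $p$ from $W$ and from every edge. The independent ideals of $S$ without $p$ are those of $S_0$. The ones with $p$ are those of $S_1$, each enlarged by $p$.

Define the {\it piece} of $S_0$ to be a tour of $S_0$, and the {\it piece} of $S_1$ to be a tour of $S_1$ enclosed between $+p$ and $-p$. The two pieces, concatenated in either order, form a tour of $S$. Hence the following procedure ${\tt Stream}(S)$ emits a tour of $S$.

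\begin{itemize}
\item[(S1)] Clean $S$. If $W=\es$, return. Otherwise form $S_0$ and $S_1$.
\item[(S2)] For $t=t_0,2t_0,4t_0,\ldots,t_1$ run ${\tt Batch}(S_0,t)$ and ${\tt Batch}(S_1,t)$. Stop at the first success.
\item[(S3)] If $S_i$ was the success, emit its piece. Then emit the other piece by a recursive call.
\item[(S4)] If there was no success, emit both pieces by recursive calls.
\end{itemize}

{\bf Lemma 5:} {\it There is an integer constant $C$ such that any stretch of the run of {\tt Stream} in which $r$ flips are emitted takes at most $C\Delta(r+wt_1)$ steps.}

{\it Proof.} A call is {\it terminal}, {\it unary} or {\it binary} according to whether it makes zero, one or two recursive calls. Its {\it own time} is the time spent outside these recursive calls. This is always $O(\Delta t_1)$, and it is $O(\Delta t_0)$ for a terminal call. In a unary call the successful value of $t$ satisfies $t=t_0$ or $t<2N(S_i)$. So its own time is $O(\Delta(t_0+N(S_i)))$.

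We first show that a whole call ${\tt Stream}(S)$, including its descendants, takes time
$$(6)\qquad O(\Delta(N(S)+t_1)).$$
Each instance that occurs stands for a family of independent ideals of $S$. Suppose the recursion tree has $b$ binary calls. Then it has $b+1$ leaves, and at most $(b+1)(w+1)$ calls because each step removes an element. The families handled by successful batches are disjoint. Since $(w+1)t_0\le t_1$, the total time is $O(\Delta(N(S)+(b+1)t_1))$.

If $b=0$, this is (6). Otherwise take, for each leaf, its last binary ancestor and the child of this ancestor that leads to the leaf. These $b+1$ children stand for disjoint families, and each family has more than $t_1$ members because (S2) failed on it. So $(b+1)t_1<N(S)$, and (6) follows again.

Now consider any stretch of the run. At most $2(w+1)$ calls are active at its beginning or its end, and their own time is $O(\Delta wt_1)$. All other work in the stretch belongs to children of these calls that run entirely within the stretch. There are at most $4(w+1)$ such children. One with instance $S'$ emits $2(N(S')-1)$ flips. Summing (6) over them gives $O(\Delta(r+wt_1))$. $\square$

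\vspace{3mm}
{\bf 4.3} A queue now evens out the flow of flips.

{\bf Theorem 2:} {\it For each $h\ge2$ there is a constant $c$ such that the following holds. Let $(W,\le)$ be a poset with at most $w$ elements, let $H$ be a hypergraph on $W$ with edges of size at most $h$, and let $d$ be an integer with $1\le d\le\log w$. Using Theorem A, the independent ideals can be enumerated deterministically, by updating one array of bits, with
$$\hbox{delay }\ O(2^d\log^cw),\qquad\hbox{preprocessing time and space }\ w^{O((\log w/d)^c)}.$$
Consecutive ideals differ in at most three elements.}

{\it Proof.} Let {\tt Stream} write its flips into a queue of capacity $K:=2wt_1$. The preprocessing runs {\tt Stream} until the queue is full or {\tt Stream} has finished. By Lemma 5 this takes time $O(\Delta wt_1)$.

Afterwards we work in rounds. In each round we take one flip from the queue, perform it, and make an announcement if 2.2 asks for one. Then we let {\tt Stream} run for $C\Delta$ steps, stopping earlier if it finishes or the queue becomes full.

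Suppose that a round begins with an empty queue while {\tt Stream} is unfinished. Consider the last moment at which the queue was full, and let $x$ flips have been taken out since. Each of these removals was followed by the full $C\Delta$ steps. In these $xC\Delta$ steps {\tt Stream} emitted $x-K$ flips. Lemma 5 gives $x\le x-K+wt_1$, a contradiction.

So the queue is empty only when the tour is complete. By 2.2 at most three flips separate two announcements, and at most one follows the last announcement. The delay is therefore $O(\Delta)$.

The queue, the recursion stack and one run of {\tt Batch} fit into space $O(\Delta wt_1)$. Finally $\Delta wt_1=w^{O(m_0)}$, and $m_0=O((\log w/d)^{1+1/\eta})$ by (2). We may enlarge $c$ so that $c\ge1+1/\eta$. $\square$

\section{Back to Boolean formulas}

{\bf 5.1} Call a CNF {\it $h$-simple} if each clause is a 1-clause, an implication $\ol{x}_i\vee x_j$, or a disjunction of at most $h$ negative literals. Call it {\it dual $h$-simple} if it becomes $h$-simple when all variables are negated. We assume that no clause is repeated, so these formulas have length $O(w^h)$.

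The reduction to independent ideals follows [W, Sections 4 and 5]. Let $F$ be a 2-CNF. Decide whether it is satisfiable, and if so find a model $y$. Negate the variables $x_i$ with $y_i=1$. Now the zero vector is a model, so every clause has a negative literal and the formula is 2-simple. A dual $h$-simple formula is likewise made $h$-simple by negating variables.

So let $F$ be $h$-simple. It is a Horn formula. Hence in polynomial time we can test satisfiability, and find the variables that take the same value in all models. Substitute these values. No 1-clause remains, since its variable would be constant too. Let $W$ be the set of strong components of the digraph of implications. Put $q\le p$ if there is a directed path from $p$ to $q$. Each negative clause yields an edge of $H$, namely the set of components that it meets. The models of $F$ then correspond bijectively to the independent ideals of $(W,\le,H)$.

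The components are exactly the classes of tied variables. Indeed, variables in one component are equal in all models. No two components are opposite, because $\es$ is an independent ideal. Finally, each $p\in W$ lies in some independent ideal, so $p\dn$ is independent. If $p$ and $q$ are equal in all models, it follows that $q\le p$ and $p\le q$. Thus Theorem 2 yields our main result.

{\bf Theorem 3:} {\it For each $h\ge2$ there is a constant $c$ such that the following holds. Let $F$ be a 2-CNF, an $h$-simple CNF or a dual $h$-simple CNF with $w$ variables, and let $d$ be an integer with $1\le d\le\log w$. Using Theorem A, the models of $F$ can be enumerated deterministically in place, with at most three flips per model, delay $O(2^d\log^cw)$, and preprocessing time and space $w^{O((\log w/d)^c)}$. In particular, $d=1$ gives delay $O(\log^cw)$ with preprocessing time and space $2^{O(\log^{c+1}w)}$.}

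The other end of the trade-off mentioned in the introduction is $d=\lceil(\varepsilon/2)\log w\rceil$.

\vspace{3mm}
{\bf 5.2} Which other kinds of constraints allow such a result? Let $\Gamma$ be a finite set of Boolean relations that includes the constants $\{0\}$ and $\{1\}$. A {\it $\Gamma$-formula} is a conjunction of relations from $\Gamma$ applied to variables, not necessarily distinct. Call $\Gamma$ {\it tame} if its relations can all be written as 2-CNFs, or all as $h$-simple CNFs, or all as dual $h$-simple CNFs, for some $h$.

We use a standard consequence of Post's classification [P], which can be read off the table of plain bases in [CKZ]. {\it If $\Gamma$ is not tame, then one of the relations
$$(7)\qquad \ol{x}\vee\ol{y}\vee z,\qquad x\vee y\vee\ol{z},\qquad x\oplus y\oplus z=0$$
can be defined by a $\Gamma$-formula with existentially quantified auxiliary variables.}\footnote{The co-clones that contain both constants and are not of the three tame kinds are those of all Horn, all dual Horn, all affine, and all Boolean relations. Equalities in a definition can be removed by merging variables, because no relation in (7) forces two of its arguments to be equal.}

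{\bf Theorem 4:} {\it Let $\Gamma$ be a finite set of Boolean relations that includes both constants.

{\rm (a)} If $\Gamma$ is tame then, using Theorem A, the models of $\Gamma$-formulas with $w$ variables can be enumerated in place with polylogarithmic delay and quasi-polynomial preprocessing time and space.

{\rm (b)} Otherwise there are $\Gamma$-formulas with arbitrarily large numbers $w$ of variables such that, in every ordering of the models, some two consecutive models differ on $\Omega(w^{1/3})$ classes of tied variables. So enumeration in place needs delay $\Omega(w^{1/3})$, regardless of preprocessing.}

{\it Proof.} Part (a) follows from Theorem 3.

For (b), suppose first that $\ol{x}\vee\ol{y}\vee z$ is definable. Take variables $z_1,\ldots,z_r$ with $r\ge3$, and impose this relation on all ordered triples of distinct variables. The solutions are the zero vector, the unit vectors and the all-one vector. Replace each constraint by its definition, with fresh auxiliary variables. We obtain a $\Gamma$-formula with $w=O(r^3)$ variables whose models project onto exactly these solutions. The $z_i$ are non-constant, and no two are tied. Any ordering of the models contains two consecutive ones of which exactly one projects to the all-one vector. They differ on at least $r-1$ of the $z_i$. The second relation in (7) is handled dually.

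For the third relation take a variable $z_u$ for each of the $r=2^s-1$ nonzero vectors $u\in\mathbb{F}_2^s$. Impose $z_u\oplus z_v\oplus z_{u+v}=0$ for all $u\neq v$. The solutions are the linear forms on $\mathbb{F}_2^s$. So the $z_u$ are non-constant, no two are tied, and distinct solutions differ in $(r+1)/2$ places. Inserting the definitions gives a $\Gamma$-formula with $w=O(r^2)$ variables. In any ordering of its models, some two consecutive ones have different projections. $\square$

\section{Related work and what remains open}

{\bf 6.1} Creignou and H\'ebrard [CHe] classified the Boolean constraint languages that allow polynomial delay. Theorem 4 is a counterpart for polylogarithmic delay, and its negative half needs no complexity assumption.

Very fast enumeration was known for special 2-CNFs, with little preprocessing. Squire [Sq] generates the ideals of a poset in amortized time $O(\log w)$. Kurita, Wasa, Arimura and Uno [KWAU] generate the independent sets of a graph in amortized time proportional to its clique number, and in linear space. Like the degree in Feder's bound, this parameter can be of order $w$. Our total time is incomparable with the bound $O(Rw^3)$ of [W], since $R$ can be exponentially smaller than the number of models.

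\vspace{3mm}
{\bf 6.2} Several of our ingredients are known. Posets with a conflict relation, and their independent ideals, are a classical description of median graphs [BC]. Rule (R1) is a higher-dimensional form of the low-degree processing of Chiba and Nishizeki [CN]. Alternating such a rule with an algebraic one is the scheme of [BPVZ] for triangles. It is also used in [DMVX], which lists cliques of a fixed size from smaller cliques and is the closest precursor of Section 3. Entropy-like set functions guide the evaluation of fixed queries in [M] and [AHS]. Output queues and alternating announcements are standard tools [U].

What we add is the use of flat sets in 3.3 to 3.5. It applies to any family on which (R1) gets stuck, and its overhead is polynomial in the size $m$ of the faces. An overhead exponential in $m$, which is harmless for cliques of fixed size, would destroy the polylogarithmic bound.

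\vspace{3mm}
{\bf 6.3} Theorem 2 cannot be had without a strong tool. Take $h=3$ and $d=\lfloor(\log w)/3\rfloor$. This gives delay $O(w^{1/2})$ after polynomial preprocessing. Apply it, with the trivial order, to the non-edges of a 3-uniform hypergraph on $w$ vertices, and stop at the first face with at least $s$ elements. There are only $O(w^{s-1})$ smaller faces. So for large fixed $s$ we detect a hyperclique of size $s$ in time $O(w^{s-1/2})$. The hyperclique hypothesis of [LVW] asserted that this is impossible, and it was refuted only recently; see [CIMY] and [RM].

\vspace{3mm}
{\bf 6.4} Our exponents depend on the constant $\gamma$ of Theorem A, and we make no claim of practicality. The quasi-polynomial cost has a single source, namely the brute-force treatment of faces with at most $m_0$ elements. We do not know whether 2-CNFs allow polylogarithmic delay after polynomial preprocessing, or constant delay after quasi-polynomial preprocessing.

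\section{References}

\begin{enumerate}
\item[\bf AHS] M. Abo Khamis, X. Hu, D. Suciu, Fast matrix multiplication meets the submodular width, arXiv:2412.06189.

\item[\bf BC] J.-P. Barth\'elemy, J. Constantin, Median graphs, parallelism and posets, Discrete Mathematics 111 (1993) 49-63.

\item[\bf BPVZ] A. Bj\"orklund, R. Pagh, V. Vassilevska Williams, U. Zwick, Listing triangles, Proceedings of ICALP 2014.

\item[\bf CH] Y. Crama, P.L. Hammer, Boolean Functions, Cambridge University Press 2011.

\item[\bf CHe] N. Creignou, J.-J. H\'ebrard, On generating all solutions of generalized satisfiability problems, RAIRO Theoretical Informatics and Applications 31 (1997) 499-511.

\item[\bf CIMY] T.M. Chan, R. Itakura, Z. Ma, Y. Yu, The 3-uniform hyperclique hypothesis is false, arXiv:2611.06813.

\item[\bf CKZ] N. Creignou, P. Kolaitis, B. Zanuttini, Structure identification of Boolean relations and plain bases for co-clones, Journal of Computer and System Sciences 74 (2008) 1103-1115.

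\item[\bf CN] N. Chiba, T. Nishizeki, Arboricity and subgraph listing algorithms, SIAM Journal on Computing 14 (1985) 210-223.

\item[\bf DMVX] M. Dalirrooyfard, S. Mathialagan, V. Vassilevska Williams, Y. Xu, Towards optimal output-sensitive clique listing or: Listing cliques from smaller cliques, arXiv:2307.15871.

\item[\bf F] T. Feder, Network flow and 2-satisfiability, Algorithmica 11 (1994) 291-319.

\item[\bf KWAU] K. Kurita, K. Wasa, H. Arimura, T. Uno, Constant amortized time enumeration of independent sets for graphs with bounded clique number, arXiv:1906.09680.

\item[\bf LVW] A. Lincoln, V. Vassilevska Williams, R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, Proceedings of SODA 2018.

\item[\bf M] D. Marx, Tractable hypergraph properties for constraint satisfaction and conjunctive queries, Journal of the ACM 60 (2013), Article 42.

\item[\bf P] E.L. Post, The Two-Valued Iterative Systems of Mathematical Logic, Annals of Mathematics Studies 5, Princeton University Press 1941.

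\item[\bf RM] Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations, preprint, arXiv:2612.27091 (2026).

\item[\bf Se] M. Sekanina, On an ordering of the set of vertices of a connected graph, Publ. Fac. Sci. Univ. Brno 412 (1960) 137-142.

\item[\bf Sq] M.B. Squire, Enumerating the ideals of a poset, technical report, North Carolina State University 1995.

\item[\bf U] T. Uno, Two general methods to reduce delay and change of enumeration algorithms, technical report, National Institute of Informatics, Tokyo 2003.

\item[\bf W] M. Wild, Compression with wildcards: All models of a Boolean 2-CNF, arXiv:1208.2559.
\end{enumerate}

\end{document}
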